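# Beyond the Observed Labels: A Short Proof of Asymptotic Linearity Under Covariate Shift and Selective Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval for the deployment risk of a prediction model needs a limit theorem behind it. Ulichney and Coston (2026) supply one for a double machine learning estimator that corrects for both *covariate shift* and *selective labels*. We give a shorter proof of their theorem. Once the unobserved losses are written into the formula, the estimator becomes the fully labeled target average plus an average product of two residuals. An exact mean square identity then describes the effect of estimating the nuisance functions, and dominated convergence shows that this effect vanishes. The proof uses no uniform lower bound on the true propensity, no norm estimate for the error in the weights, and no bound on the conditional variance of the loss. It gives the full conclusion under weaker hypotheses.

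## 1 Introduction

The data available for evaluating a prediction model often misrepresent the population it will serve. Under *covariate shift*, the source and target populations have different features. Under *selective labels*, earlier decisions determine which source outcomes were recorded. A hospital that adopts another hospital's diagnostic rule faces both problems: its patients differ, and the rule could be checked only on patients who were tested.

Ulichney and Coston (2026) estimate the target risk in this setting by double machine learning (DML). Their main theorem says that the estimator is asymptotically linear and normal when a product of nuisance errors is $o_p(n^{-1/2})$. Much of their proof is spent showing that the fitted score is close to the true score in $L_2$. It bounds the true propensity from below, deduces a norm bound for the error of a quotient, and transfers that bound to the score through a bounded conditional variance. The general DML arguments reviewed below leave this work to the user, since they assume either its conclusion or its intermediate bounds.

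This paper removes that chain of estimates. First, we write the estimator and its influence function as the same full-data term plus a product of two residuals (Proposition 1). Second, we compute exactly the mean square of the averaged difference between the two products (Proposition 2). Third, we pass to the limit in that identity by dominated convergence (Theorem 1). Appendices A.1–A.3 contain the entire proof.

### 1.1 Background and Related Work

**Transporting risks and means:** The estimator is an augmented inverse probability weighted estimator (Robins et al., 1994). Dahabreh et al. (2020) and Zeng et al. (2023) study estimators of the same form for transported potential outcome means. Morrison et al. (2022) treat target risk with a fully labeled source, and assume $L_2$ convergence of the fitted score in their condition B2. The theorem proved here is due to Ulichney and Coston (2026), who state it in their Section 3.2 and formalize it in their Appendix A.4.

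**Proofs for double machine learning:** The shortest arguments we know follow one of two routes. One splits the remainder into an empirical process term and a bias term (Chernozhukov et al., 2018; Kennedy, 2022, Section 4). Ulichney and Coston take this route. The other bounds two centered terms and a product term separately (Chernozhukov, Newey and Singh, 2023). It assumes a bounded conditional variance, a bounded true weight, and mean square rates for the fitted weight. Section 3.3 compares both routes with ours.

**Products of residuals:** Adding and subtracting the unobserved outcome is a textbook way to verify double robustness (see Tsiatis, 2006). We borrow it and use it for the limit distribution as well. The resulting expression resembles the generalised covariance measure of Shah and Peters (2020), whose analysis also has three remainder terms. The product form of the bias is the mixed bias property of Rotnitzky et al. (2021). These devices are known, as is the use of dominated convergence to obtain mean square convergence. Our contribution is the shorter proof obtained by combining them.

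**Notation:** We write $P_nh$ for the average of $h$ over the evaluation sample and $Ph$ for its integral over one unit, with fitted functions held fixed. We set $\|h\|=(Ph^2)^{1/2}$ and $a\wedge b=\min(a,b)$. The argument $X$ is usually suppressed. Dominated convergence is used in its standard in-probability form: if $\xi_n\to0$ in probability and $|\xi_n|\le H$ for one integrable $H$, then $\mathbb E\xi_n\to0$.

## 2 Problem Setting

Each unit has covariates $X\in\mathcal X$, an outcome $Y$, a domain indicator $R$ (1 for source, 0 for target), and a labeling indicator $D$. Let $P$ be their joint law, and put

$$A=RD,\qquad T=1-R.$$

Thus $A$ marks labeled source units, $T$ marks target units, and $AT=0$. The evaluator sees $n$ i.i.d. copies of $Z=(X,R,A,AY)$.

Fix a predictor $f$ and a nonnegative loss $\ell$. The loss $L=\ell(f(X),Y)$ exists for every unit, although it is seen only when $A=1$. The estimand is the *target risk*

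$$\psi=\mathbb E[L\mid T=1].$$

## 3 Representation and Estimation of the Target Risk

The nuisance quantities are

$$\rho=\mathbb E T,\qquad g=\mathbb E[T\mid X],\qquad \pi=\mathbb E[A\mid X],\qquad \mu=\mathbb E[L\mid X,A=1].$$

Throughout, $0<\rho<1$, and $\psi$ and $\mu$ are finite. Let $P_S$ and $P_T$ be the source and target covariate laws, and let $\pi_S=\mathbb P(D=1\mid X,R=1)$. We adopt the four assumptions of Ulichney and Coston.

**Assumption 1 (Selection on observables).** $Y$ and $D$ are independent given $X$ and $R=1$.

**Assumption 2 (Covariate shift).** The law of $Y$ given $X$ is the same in both domains.

**Assumption 3 (Positivity).** For some $\varepsilon>0$, $\pi_S>\varepsilon$ almost surely.

**Assumption 4 (Bounded likelihood ratio).** The density $dP_T/dP_S$ exists and is bounded.

Since $P_T\ll P_S$, we have $g<1$ almost surely, and hence $\pi=(1-g)\pi_S>0$ almost surely. This is our only use of Assumptions 3 and 4.

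Let $\hat g,\hat\pi,\hat\mu$ be fitted on a training sample independent of the evaluation sample. Write $w=g/\pi$, $\hat w=\hat g/\hat\pi$ and $\hat\rho=P_nT$. The DML estimator and the proposed influence function are

$$\hat\psi=\frac1{\hat\rho}P_n\big[A\hat w(L-\hat\mu)+T\hat\mu\big],\qquad 
\varphi=\frac1\rho\big[Aw(L-\mu)+T(\mu-\psi)\big].\tag{1}$$

The estimator may be given any value when a denominator is zero.

Define a *weight residual* and a *loss residual*, each in a true and a fitted version:

$$U=Aw-T,\qquad V=L-\mu,\qquad \hat U=A\hat w-T,\qquad \hat V=L-\hat\mu .$$

**Proposition 1 (Residual product representation).** *Under Assumptions 1–4, whenever the denominators in (1) are nonzero,*

$$\hat\rho(\hat\psi-\psi)=P_n\big[T(L-\psi)+\hat U\hat V\big],\qquad \rho\varphi=T(L-\psi)+UV.\tag{2}$$

*Moreover, with the fitted functions held fixed,*

$$\mathbb E[V\mid X,A,T]=0,\qquad r:=\mathbb E[\hat U\mid X]=\hat w(\pi-\hat\pi)+(\hat g-g).\tag{3}$$

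The term $T(L-\psi)$ is the sampling error that would remain if every target label were visible. It involves no nuisance function, so the whole effect of fitting lies in

$$B=\hat U\hat V-UV.$$

The function $r$ measures the imbalance left by the fitted weights. By (3), it is a combination of the two propensity errors with coefficients $\hat w$ and $1$. Controlling it therefore requires no division by $\pi$. The proof is in Appendix A.1.

### 3.1 The Exact Cost of Estimating the Nuisance Functions

Write $\delta=\hat\mu-\mu$.

**Proposition 2 (Mean square identity).** *Suppose Assumptions 1–4 hold and $AV,\varphi\in L_2(P)$. For fixed fitted functions with $\hat w$ bounded and $\delta\in L_2(P)$,*

$$\mathbb E\big[n(P_nB)^2\big]=P\big[A(\hat w-w)^2V^2\big]+P\big[\hat U^2\delta^2\big]+(n-1)\big(P[r\delta]\big)^2.\tag{4}$$

The hypotheses of the theorem can be read from (4). The first term calls for consistent weights, the second for a consistent regression, and the third for a product rate. The weight error $\hat w-w$ appears only in the first term, which carries no factor of $n$. Convergence in probability is enough there, so the weight error never has to be estimated in norm. The proof is in Appendix A.2.

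### 3.2 Asymptotic Linearity of the Estimator

**Theorem 1 (Ulichney and Coston, with weaker regularity conditions).** *Suppose Assumptions 1–4 and the following conditions hold.*

- **(C1) Consistency:** $\|\hat\mu-\mu\|+\|\hat\pi-\pi\|+\|\hat g-g\|=o_p(1)$.
- **(C2) Bounded fitted weights:** *For some constant $K\ge1$, with probability tending to one, $\hat\pi>0$ and $|\hat w|\le K$ on $\mathcal X$.*
- **(C3) Residual moment:** $\mathbb E[A(L-\mu)^2]<\infty$.
- **(C4) Product rate:** $\|\hat\mu-\mu\|\,\big(\|\hat\pi-\pi\|+\|\hat g-g\|\big)=o_p(n^{-1/2})$.
- **(C5) Finite variance:** $\mathbb E\varphi^2<\infty$.

*Then*

$$\hat\psi-\psi=P_n\varphi+o_p(n^{-1/2}),\qquad \sqrt n(\hat\psi-\psi)\xrightarrow{d}\mathcal N\big(0,\operatorname{Var}\varphi\big).$$

This contains the formal theorem in Appendix A.4 of Ulichney and Coston. Conditions (C1), (C4), (C5) and both conclusions are theirs. Their overlap condition gives $\hat\pi\ge\varepsilon'/2$ and $0<\hat g<1$ with probability tending to one, for a constant $\varepsilon'>0$. This implies (C2) with $K=\max(1,2/\varepsilon')$. Their moment condition includes $\mathbb E[(L-\mu)^2\mid X,A=1]\le M$, which implies (C3). As in their statement, rates of $o_p(n^{-1/4})$ for all three nuisance functions suffice for (C1) and (C4).

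The proof, in Appendix A.3, averages (4) over the training sample and applies dominated convergence.

### 3.3 Comparison with Existing Proofs

Both routes in Section 1.1 must show that $P[A(\hat w-w)^2V^2]$ is small. Starting from the hypotheses of Ulichney and Coston, the usual derivation has three steps:

1. Use Bayes' rule and the constants in Assumptions 3 and 4 to bound $\pi$ away from zero.
2. Expand the quotient to bound $\|\hat w-w\|$ by a multiple of $\|\hat g-g\|+\|\hat\pi-\pi\|$.
3. Use the conditional variance bound to remove $V^2$ from the integral.

Each piece of the remainder is then bounded separately, conditionally on the training sample, and the bounds are recombined.

Our proof omits all three steps. It uses only that division is continuous at a positive denominator. It also treats the remainder as a whole, through one unconditional second moment. We retain two ingredients of the existing proofs, namely the variance formula for an i.i.d. average and Cauchy–Schwarz for the bias.

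## 4 Robustness Checks

We now examine how far the hypotheses can be relaxed. Nothing in this section is needed to prove Theorem 1.

**Unbounded conditional variance:** Let $X$ be standard normal in both domains, and let $Y=X+\eta$ with independent standard normal noise $\eta$. Take $f=0$, squared loss, and a constant positive labeling probability. Then $\operatorname{Var}(L\mid X)=4X^2+2$ is unbounded, so step 3 above is unavailable. Conditions (C3) and (C5) still hold.

**Small propensities:** The proof is unchanged if Assumptions 3 and 4 are replaced by $\pi>0$ almost surely, in which case step 1 is unavailable. Some overlap remains necessary for the hypotheses to hold, because (C1) and (C2) force $g\le K\pi$. But $\pi$ may approach zero where target units are correspondingly rare.

**Finite samples:** Dominated convergence gives no rate, but (4) gives one under stronger hypotheses. Suppose $\pi\ge c>0$ and $\mathbb E[V^2\mid X,A=1]\le M$, and fix fitted functions with $|\hat w|\le K$, where $K\ge1$. Since $\hat w-w=r/\pi$,

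$$\mathbb E\big[n(P_nB)^2\big]\le (M/c)\|r\|^2+K^2\|\delta\|^2+n\|r\|^2\|\delta\|^2.$$

**No residual moment:** The abbreviated statement in Section 3.2 of Ulichney and Coston does not list the moment condition that appears in their formal version. Some such condition is needed, which is why we take the formal version as the theorem to be proved.

**Proposition 3 (Condition (C3) cannot be deleted).** *Both conclusions of Theorem 1 can fail when all its hypotheses except (C3) hold. This can happen with all nuisance errors $o(n^{-1/4})$, $\hat\pi\ge1/3$ and $0<\hat g<1$.*

The example is in Appendix A.4.

## 5 Conclusion

The limit theorem for the DML estimator of target risk follows from a residual product representation, a mean square identity, and dominated convergence. Omitting the usual estimates for the weights shortens the proof. It also replaces a bounded conditional variance by an integrable one.

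Like the original theorem, Theorem 1 concerns a fixed law $P$ and independently trained nuisance functions. That $\varphi$ is the *efficient* influence function is a separate proposition of Ulichney and Coston, which we neither use nor reprove.

## References

- Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* 21, C1–C68.
- Chernozhukov, V., Newey, W. K. and Singh, R. (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. *Biometrika* 110. arXiv:2105.15197.
- Dahabreh, I. J., Robertson, S. E., Steingrimsson, J. A., Stuart, E. A. and Hernán, M. A. (2020). Extending inferences from a randomized trial to a new target population. *Statistics in Medicine* 39. arXiv:1805.00550.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
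- Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.
- Morrison, S., Gatsonis, C., Dahabreh, I. J., Li, B. and Steingrimsson, J. A. (2022). Robust estimation of loss-based measures of model performance under covariate shift. arXiv:2210.01980.
- Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.
- Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika* 108, 231–238.
- Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48. arXiv:1804.07203.
- Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data*. Springer.
- Ulichney, A. and Coston, A. (2026). Beyond the training distribution: evaluating predictions under distribution shift and selection bias. arXiv:2606.14506.
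- Zeng, Z., Kennedy, E. H., Bodnar, L. M. and Naimi, A. I. (2023). Efficient generalization and transportation. arXiv:2302.00092.

## A Proofs

### A.1 Proof of Proposition 1

The terms $TL$ cancel in

$$T(L-\psi)+(A\hat w-T)(L-\hat\mu)=A\hat w(L-\hat\mu)+T(\hat\mu-\psi).$$

This identity, with and without hats, gives (2).

By Assumptions 1 and 2, $Y$ has the same law given $X$ among target units, labeled source units and unlabeled source units. Hence $\mathbb E[L\mid X,A,T]=\mu$, which is the first part of (3). The second part follows from $\mathbb E[\hat U\mid X]=\pi\hat w-g$ and $\hat\pi\hat w=\hat g$. ∎

### A.2 Proof of Proposition 2

Since $\hat V=V-\delta$,

$$B=A(\hat w-w)V-\hat U\delta .$$

Both terms are in $L_2(P)$, because $\hat w$ is bounded and $AV$, $AwV=\rho A\varphi$ and $\delta$ are in $L_2(P)$. Given $(X,A,T)$, the first term has mean zero by (3), and the second is constant. Therefore

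$$PB=-P[r\delta],\qquad P[B^2]=P\big[A(\hat w-w)^2V^2\big]+P\big[\hat U^2\delta^2\big].$$

Substitute these into the i.i.d. formula $\mathbb E[n(P_nB)^2]=P[B^2]+(n-1)(PB)^2$. ∎

### A.3 Proof of Theorem 1

We may take the evaluation units to be the first $n$ terms of one i.i.d. sequence with law $P$, independent of all the training samples.

**The remainder:** By (C1) and (C4),

$$\Delta_n:=\|\delta\|^2\Big\{1+n\big(\|\hat\pi-\pi\|+\|\hat g-g\|\big)^2\Big\}=o_p(1).$$

Let $\mathcal E_n$ be the event that the bounds in (C2) hold and $\Delta_n\le1$. It depends only on the training sample, and $\mathbb P(\mathcal E_n)\to1$.

On $\mathcal E_n$ we have $|\hat U|\le K$, since $AT=0$. We also have $\|r\|\le K(\|\hat\pi-\pi\|+\|\hat g-g\|)$ by (3). By Cauchy–Schwarz, the last two terms of (4) thus sum to at most $K^2\Delta_n$. Averaging (4) over the training sample gives

$$\mathbb E\big[\mathbf 1_{\mathcal E_n}\,n(P_nB)^2\big]\le\mathbb E\Big[\mathbf 1_{\mathcal E_n}\big\{A(\hat w-w)^2V^2+K^2\Delta_n\big\}\Big],\tag{5}$$

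where $X,A,V$ on the right belong to the first evaluation unit.

The integrand on the right is at most $A(K+w)^2V^2+K^2$. This bound does not depend on $n$, and it is integrable by (C3) and (C5), since $AwV=\rho A\varphi$.

The integrand also tends to zero in probability. Indeed, (C1) gives

$$\mathbb E\big[1\wedge|\hat g(X)-g(X)|\big]\le\mathbb E\big[1\wedge\|\hat g-g\|\big]\to0,$$

and likewise for $\hat\pi$. Since $\pi(X)>0$ almost surely, $\hat w(X)\to w(X)$ in probability.

By dominated convergence, (5) tends to zero. Markov's inequality and $\mathbb P(\mathcal E_n)\to1$ then give $\sqrt n\,P_nB=o_p(1)$.

**The limit:** In $\rho\varphi=T(L-\psi)+UV$, the first term has mean zero by the definition of $\psi$. The second is then integrable by (C5) and has mean zero by (3). The central limit theorem gives $\sqrt n\,P_n\varphi\xrightarrow{d}\mathcal N(0,\operatorname{Var}\varphi)$, and the law of large numbers gives $\hat\rho\to\rho>0$. By (2), with probability tending to one,

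$$\sqrt n(\hat\psi-\psi)=\frac{\rho\sqrt n\,P_n\varphi+\sqrt n\,P_nB}{\hat\rho}=\sqrt n\,P_n\varphi+o_p(1).$$

This is the first conclusion, and Slutsky's theorem gives the second. ∎

### A.4 Proof of Proposition 3

Let $\rho=1/2$ and $D=1$. Let $X$ be uniform on $[0,2]$ in the source and on $[0,1]$ in the target. Then $(g,\pi)=(2/3,1/3)$ on $[0,1]$, $(g,\pi)=(0,1)$ on $(1,2]$, and $\mathbb P(X>1)=1/4$.

Take $f=0$ and absolute loss. Set $Y=0$ when $X\le1$. When $X>1$, let $\mathbb P(Y>y\mid X)=y^{-6/5}$ for $y\ge1$. Assumptions 1–4 hold, with $\mu=6\cdot\mathbf 1\{X>1\}$, $\psi=0$ and $\varphi=0$.

For $n\ge2$, choose

$$\hat\mu=\mu,\qquad\hat\pi=\pi,\qquad\hat g=g+n^{-1/3}\mathbf 1\{X>1\}.$$

These functions satisfy all the stated requirements, and

$$\sqrt n\,\hat\rho\,\hat\psi=n^{-5/6}\sum_{i=1}^nV_i\qquad\text{whenever }\hat\rho>0.$$

Either conclusion of Theorem 1 would force the right side to tend to zero in probability. The same would then hold with $V_i$ replaced by $\xi_i=V_i-V_i'$, where $(V_i')$ is an independent copy of $(V_i)$.

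For independent symmetric variables, $\mathbb P(|\sum_i\xi_i|>t)\ge\frac12\mathbb P(\max_i|\xi_i|>t)$ (Feller, 1971, Section V.5). Here, for $t>0$,

$$\mathbb P(|\xi_1|>t)\ge\mathbb P(V_1'=0)\,\mathbb P(V_1>t)=\tfrac3{16}(t+6)^{-6/5}.$$

Taking $t=n^{5/6}$ yields

$$\liminf_{n\to\infty}\mathbb P\Big(\Big|n^{-5/6}\sum_{i=1}^n\xi_i\Big|>1\Big)\ge\tfrac12\big(1-e^{-3/16}\big)>0,$$

a contradiction. ∎
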